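# The strength of lattice closures: a flatness theorem for k-dimensional projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-dimensional lattice closure of a convex set is obtained by imposing integrality on $k$ integral linear forms at a time. We study how much an integer-free convex body in $\mathbb{R}^n$ must be shrunk before one of its translates has an empty closure. For $k=1$ this is the subject of the flatness theorem. We show that the worst-case factor is
$$\Theta\Big(n\sqrt{\log(n/k)/k}\Big)\qquad\text{for }\ \log^2(2n)\le k\le n/\log(2n).$$
The same expression gives the largest possible ratio between the covering radius and the $k$-th covering minimum. The sharp estimate uses the subspace flatness inequality, whose proof was recently announced in a preprint. Without that inequality, both of our bounds hold up to a factor $O(\log^3 n)$. We also prove, unconditionally, that the $k$-dimensional lattice closure approximates every integer norm minimization problem within a factor $O(n\log n/\sqrt k)$, and within $O(n/\sqrt k)$ for Euclidean norms. Given subspace flatness, the last bound is optimal for $k\le n/\log(2n)$.

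**Mathematics Subject Classification** 90C11 · 52C07 · 11H31

## 1 Introduction

Split cuts use the integrality of one linear form $\pi^Tx$ with $\pi\in\mathbb{Z}^n$ [9]. Dash, Günlük and Morán [11] studied the cuts that use $k$ forms simultaneously. Let $\mathcal{M}^k$ be the family of *mixed-lattices*
$$M=\{x\in\mathbb{R}^n:\pi_1^Tx\in\mathbb{Z},\dots,\pi_k^Tx\in\mathbb{Z}\},\qquad \pi_i\in\mathbb{Z}^n\setminus\{0\}.$$
The *$k$-dimensional lattice closure* of a convex set $K$ is
$$\mathrm{Cl}(K,\mathcal{M}^k)=\bigcap_{M\in\mathcal{M}^k}\mathrm{conv}(K\cap M).$$
These closures form a hierarchy, from the split closure at $k=1$ to the integer hull at $k=n$. It is shown in [11] that every level is polyhedral when $K$ is a rational polyhedron, and that level $n-1$ can be nonempty when $K$ has no integer point. Averkov, Basu and Paat [3] proved related inapproximability results for corner polyhedra. These results separate the levels of the hierarchy, but do not say how much is gained by moving from one form to $k$ forms.

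In this paper, we measure the gain as it is measured in the flatness theorem. The *$k$-th covering minimum* $\mu_k(K)$ of Kannan and Lovász [13] is the least $r$ such that every translate of $rK$ meets every $M\in\mathcal{M}^k$. Thus $1/\mu_1(K)$ is the lattice width, and $\mu(K)=\mu_n(K)$ is the covering radius. Define
$$F(n,k)=\sup\{\mu(K)/\mu_k(K): K\subset\mathbb{R}^n\text{ a convex body}\}.$$
If $K$ has no integer point, then some translate of $K/F(n,k)$ has an empty $k$-dimensional lattice closure.

The number $F(n,1)$ is the flatness constant. Reis and Rothvoss [17] proved that it is $O(n\log^2 n)$, and they proved the subspace flatness conjecture up to logarithmic factors. The recent preprint [20] announces the conjectured bounds in both problems. This gives $F(n,k)=O(n)$ for all $k$, whereas the standard simplex gives $F(n,k)\ge n/k$. To our knowledge, the dependence on $k$ has not been determined.

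We write (SF) for the subspace flatness inequality, which is stated in Sect. 2.2. Using it, we show that
$$F(n,k)=\Theta\big(\varphi(n,k)\big),\qquad \varphi(n,k)=n\sqrt{\frac{\log(en/k)}{k}},\tag{1}$$
whenever $\log^2(2n)\le k\le n/\log(2n)$. The upper bound needs only one mixed-lattice. The lower bound holds against the entire closure, and for rational polytopes. With the published theorem of [17] in place of (SF), each bound loses a factor $O(\log^3n)$.

The lower bound also covers the two ends of the hierarchy. Again under (SF), the first $\log n$ levels improve on the worst-case factor $n$ by at most $O(\log\log n)$, and a bounded factor requires $k\ge n-O(n/\log n)$.

We then consider a prescribed translate of a symmetric body. We bound the integrality gap of the closure for the problem of minimizing $\|x-b\|$ over $x\in\mathbb{Z}^n$. This part combines Banaszczyk's Gaussian method [4,5] with sampling of dual lattice vectors, as in Aharonov and Regev [1].

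In the next section we collect definitions and known results. In Sect. 3 we put a symmetric body in a suitable position, and in Sect. 4 we use it to construct projections of small volume. Section 5 gives the matching examples, and Sect. 6 treats norm minimization.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural. A convex body is a compact convex set with nonempty interior, and it is *symmetric* if $K=-K$. We write $h_K$, $\|\cdot\|_K$ and $K^\circ$ for its support function, gauge and polar. The Euclidean norm is $|\cdot|$, and $B_1^n,B_2^n$ are the unit balls of $\ell_1^n,\ell_2^n$. We use that $\mathrm{vol}(B_2^d)^{1/d}=\Theta(d^{-1/2})$.

### 2.1 Lattices and covering minima

Call an integral $d\times n$ matrix $U$ a *lattice projection* if $U\mathbb{Z}^n=\mathbb{Z}^d$. Every integral matrix of rank $d$ factors as an integral matrix times a lattice projection with $d$ rows. Hence every member of $\mathcal{M}^k$ contains a member $\{x:Ux\in\mathbb{Z}^d\}$ where $U$ is a lattice projection and $1\le d\le k$. It follows that
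$$\mu_k(K)=\sup\{\mu(UK): U\text{ a lattice projection with at most }k\text{ rows}\}.$$
Define
$$R_d(K)=\sup\{\mathrm{vol}(UK)^{-1/d}: U\in\mathbb{Z}^{d\times n},\ \mathrm{rank}\,U=d\}.$$
It suffices to take lattice projections in this supremum, and $R_d(K)\le\mu_d(K)$. Neither $R_d$ nor $\mu_d$ increases when $K$ is replaced by a lattice projection of dimension at least $d$.

The next lemma converts bounds on covering minima into statements about closures.

**Lemma 1** *If $K$ is symmetric and $r\ge\mu_k(K)$, then $b\in \mathrm{Cl}(b+2rK,\mathcal{M}^k)$ for every $b\in\mathbb{R}^n$.*

*Proof* Let $M\in\mathcal{M}^k$ and $D=\mathrm{conv}((b+2rK)\cap M)$. For each $y\in b+rK$, the set $y+rK$ meets $M$ in a point of $D$. Therefore $b+rK\subseteq D+rK$. Comparing support functions gives $u^Tb\le h_D(u)$ for all $u$. As $D$ is compact and convex, $b\in D$. □

### 2.2 Subspace flatness

Reis and Rothvoss [17, Theorem 3] proved that every convex body $K\subset\mathbb{R}^n$ satisfies
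$$\mu(K)\le C\log^3(2n)\max_{d\le n}R_d(K).\tag{2}$$
The subspace flatness inequality [17, Conjecture 1], whose proof is announced in [20], states that for all $n$ and $K$,
$$\mu(K)\le C\log(2n)\max_{d\le n}R_d(K).\tag{SF}$$
We indicate every result that uses (SF). We need it in a form that has no logarithmic loss when the numbers $R_d$ grow polynomially in $d$. Direct sums of copies of $K$ also appear in [20], and we claim no novelty for this reformulation.

**Lemma 2** *Assume* (SF). *Let $K\subset\mathbb{R}^n$ be a convex body, and for $2^j\le n$ let $r_j=\max\{R_d(K):2^j\le d<2^{j+1},\ d\le n\}$. Then $\mu(K)\le C\sum_j r_j$.*

*Proof* Translate $K$ so that $0$ is an interior point. Let
$$S=\Big\{(x_1,\dots,x_N)\in\mathbb{R}^{nN}:\sum_{i=1}^N\|x_i\|_K/i\le1\Big\}.$$
Distances to the lattice add over the blocks, so $\mu(S)=\mu(K)\sum_{i\le N}1/i$.

Let $U$ be a lattice projection of $\mathbb{R}^{nN}$ with $D$ rows. Let $V_i$ be the image of the first $i$ blocks, and let $d_i=\dim(V_i/V_{i-1})$. We normalize volumes by the lattices $V_i\cap\mathbb{Z}^D$ and their quotients. The map from block $i$ onto $V_i/V_{i-1}$ is integral. Hence, if $d_i>0$, the image of $iK$ has volume at least $(i/R_{d_i}(K))^{d_i}$.

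Suppose that $A$ is an $a$-dimensional convex set containing $0$. Suppose also that a convex set $A'$ has a $b$-dimensional image $\bar A'$ modulo $\mathrm{span}(A)$, with $0$ in its interior. The fiber of $\mathrm{conv}(A\cup A')$ over $y\in\bar A'$ contains a translate of $(1-\|y\|_{\bar A'})A$. Integration gives
$$\mathrm{vol}(\mathrm{conv}(A\cup A'))\ge\frac{a!\,b!}{(a+b)!}\mathrm{vol}(A)\mathrm{vol}(\bar A').$$
We apply this block by block. With products and sums over the indices with $d_i>0$, we obtain
$$\mathrm{vol}(US)\ge\frac1{D!}\prod_i d_i!\Big(\frac{i}{R_{d_i}(K)}\Big)^{d_i}.$$
Using $D!\le D^D$, $d!\ge(d/e)^d$ and the weighted arithmetic-geometric mean inequality,
$$\mathrm{vol}(US)^{-1/D}\le e\prod_i\Big(\frac{DR_{d_i}(K)}{i\,d_i}\Big)^{d_i/D}\le e\bigg(\sum_i\sqrt{\frac{d_iR_{d_i}(K)}{D\,i}}\bigg)^2.$$
Let $N_j$ be the number of indices with $2^j\le d_i<2^{j+1}$. The sum of $i^{-1/2}$ over these indices is at most $2\sqrt{N_j}$, and $\sum_j2^jN_j\le D$. By Cauchy–Schwarz, the last expression is at most $8e\sum_jr_j$.

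Applying (SF) to $S$ now gives $\mu(K)\sum_{i\le N}1/i\le C\log(2nN)\sum_jr_j$. Let $N\to\infty$. □

### 2.3 Gaussian measures

Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb{R}^d$, with law $\gamma$. The Gaussian width of a compact set $S$ is $w(S)=\mathbb{E}h_S(Z)$. We use the following standard results.

- **(G1)** For symmetric bodies, $(\mathrm{vol}(S)\mathrm{vol}(S^\circ))^{1/d}\ge c/d$. For all convex bodies, $\mathrm{vol}(K-K)\le4^d\mathrm{vol}(K)$ (Bourgain–Milman and Rogers–Shephard; see [2]).
- **(G2)** A symmetric body of volume one has a volume-preserving linear image with Gaussian measure at least $c^d$ (Milman's position; see [2,7]).
- **(G3)** For compact convex $S$ we have $\mathrm{vol}(S)^{1/d}\le Cw(S)/d$. Moreover, $S$ can be covered by at most $\exp(Cw(S)^2/r^2)$ Euclidean balls of radius $r$ (Urysohn and Sudakov; see [2]).
- **(G4)** If $\mathbb{E}e^{\theta^TY}\le2e^{\sigma^2|\theta|^2/2}$ for all $\theta$, then $\mathbb{E}h_S(Y)\le C\sigma w(S)$ for all symmetric bodies $S$ (Talagrand's comparison theorem; see [14]).
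- **(G5)** If $f$ is a smooth Lipschitz vector-valued map and $\Psi$ is convex, then $\mathbb{E}\Psi(f(Z)-\mathbb{E}f(Z))\le\mathbb{E}\Psi(\frac\pi2Df(Z)Z')$ (Maurey–Pisier [16]).
- **(G6)** For symmetric matrices $H_i$ and even $p$, $\mathbb{E}\,\mathrm{tr}(\sum_iZ_iH_i)^p\le p^{p/2}\,\mathrm{tr}(\sum_iH_i^2)^{p/2}$ (noncommutative Khintchine inequality; see [19]).
- **(G7)** A probability measure with a log-concave density with respect to $\gamma$ satisfies $\mathrm{Var}f\le\mathbb{E}|\nabla f|^2$ (Brascamp–Lieb [8]).

By Jensen's inequality, the expected norm of a centered Gaussian vector is monotone in its covariance matrix.

For a discrete set $X$, let $\rho_s(X)=\sum_{x\in X}e^{-\pi|x|^2/s^2}$. The *discrete Gaussian* on $X$ with parameter $s$ has probabilities proportional to these summands. For a full-rank lattice $\Gamma\subset\mathbb{R}^d$, Poisson summation gives $\rho_s(\Gamma)\ge s^d/\det\Gamma$ and $\rho_s(\Gamma+x)\le\rho_s(\Gamma)$ [4]. Completing the square, a discrete Gaussian $Y$ on $\Gamma+x$ satisfies
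$$\mathbb{E}e^{\theta^TY}\le\frac{\rho_s(\Gamma)}{\rho_s(\Gamma+x)}\,e^{s^2|\theta|^2/(4\pi)}.\tag{3}$$

## 3 A Gaussian position for symmetric bodies

The logarithm in (1) comes from the following estimate. We use Bobkov's position [7] and a one-step form of the localization arguments of Eldan and Lehec [12] and of Bizeul and Klartag [6]. As we recall, sharp mean-width estimates of this kind have been announced by Paouris and Pathak. We claim no priority for the estimate, and include a proof of the form we need.

**Proposition 3** *Let $S\subset\mathbb{R}^d$ be a symmetric body with $\mathrm{vol}(S^\circ)=1$. After a volume-preserving linear transformation,*
$$w(S\cap rB_2^d)\le C\sqrt{\log(e+dr^2)}\qquad\text{for all }r>0.$$

*Proof* There are three steps.

**Step 1. We choose the position.** Transform $B=S^\circ$ so that $\gamma(B)$ is maximal among its volume-preserving linear images. The maximum exists because the measure tends to zero when the transformation tends to infinity. By (G2), $\gamma(B)\ge c^d$.

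Let $X$ have the law of $Z$ conditioned on $B$. Differentiating $\gamma(e^{sT}B)$ at $s=0$ shows that $\mathbb{E}X^TTX=0$ for every symmetric $T$ of trace zero. Thus $\mathrm{Cov}(X)=\alpha I$, and $\alpha\le1$ by (G7). The bound on the density of $X$ shows that its entropy is at least $\frac d2\log(2\pi)+\log\gamma(B)$. The entropy is also at most $\frac d2\log(2\pi e\alpha)$. Hence $\alpha\ge c$.

**Step 2. We control conditional covariances.** Fix $r$, and let $p$ be the least even integer with $p\ge\log(e+dr^2)$. Set
$$\eta=\alpha/4,\qquad t=\eta^2/(\pi^2e^2p),\qquad Y=\sqrt t\,X+Z,$$
where $Z$ is independent of $X$. Let $a(y)\in B$ and $A(y)$ be the mean and covariance of $X$ given $Y=y$. Under this conditional law put $\xi=X-a(y)$ and $H_i(y)=\mathbb{E}[\xi_i\xi\xi^T]$. Direct differentiation gives
$$Da=\sqrt t\,A,\qquad\partial_iA=\sqrt t\,H_i.$$

The conditional law satisfies (G7), so $A\preceq I$. For a unit vector $u$, let $T=\mathbb{E}[(u^T\xi)\xi\xi^T]$. With $\|\cdot\|_F$ the Frobenius norm,
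$$\|T\|_F^2=\mathbb{E}[(u^T\xi)(\xi^TT\xi)]\le\sqrt{\mathrm{Var}(\xi^TT\xi)}\le2\sqrt{\mathbb{E}|T\xi|^2}\le2\|T\|_F.$$
Since $u^T(\sum_iH_i^2)u=\|T\|_F^2$, we get $\sum_iH_i^2\preceq4I$.

For fixed $x$, put $\bar A_x=\mathbb{E}A(\sqrt t\,x+Z)$ and $\Delta=A(\sqrt t\,x+Z)-\bar A_x$. By (G5) and (G6),
$$\mathbb{E}\,\mathrm{tr}\,\Delta^p\le(\pi\sqrt{tp})^pd=(\eta/e)^pd.$$
Split $\Delta=\Delta_1+\Delta_2$ spectrally, with the eigenvalues of absolute value at most $\eta$ in $\Delta_1$ and the others in $\Delta_2$. Then $\|\Delta_2\|_F^2\le\eta^{2-p}\,\mathrm{tr}\,\Delta^p$, and therefore
$$r\,\mathbb{E}\|\Delta_2\|_F\le r\eta\sqrt{de^{-p}}\le\eta.\tag{4}$$

**Step 3. We bound the width.** Let $\|\cdot\|$ be the support function of $S\cap rB_2^d$, and let $m=\mathbb{E}\|Z\|$. This norm is at most $1$ on $B$ and at most $r|\cdot|$ everywhere. By (4), $\mathbb{E}\|\Delta Z'\|\le\eta m+\eta$.

Apply (G5) to $f(z)=a(\sqrt t\,x+z)-\sqrt t\,\bar A_xz$, whose derivative is $\sqrt t\,\Delta$. As $a$ takes values in $B$, the triangle inequality gives
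$$\mathbb{E}\|\bar A_xZ\|\le\frac2{\sqrt t}+\frac\pi2\eta(m+1).$$
By convexity, the same bound holds for $\bar A=\mathbb{E}\bar A_X=\alpha I-\mathrm{Cov}(a(Y))$. Applying (G7) to the pair $(X,Z)$ gives $\mathrm{Cov}(a(Y))\preceq t(1+t)I$, so $\bar A\succeq0.9\alpha I$. Since $\pi\eta/2<0.4\alpha$, we conclude that
$$0.9\alpha m\le2/\sqrt t+0.4\alpha(m+1).$$
Hence $m\le C\sqrt p$. □

## 4 Flat projections of a convex body

By Minkowski's theorem, a body of small volume has an integral form of small width. We next find $k$ forms under which the body has a small image. It is not enough to bound their widths separately, as this only places the image in a box. We choose the forms at random, so that their linear combinations are also controlled. This gains a factor $\sqrt k$.

**Proposition 4** *Let $K\subset\mathbb{R}^d$ be a convex body and let $1\le k\le d/\log(2d)$. Then*
$$\mathrm{vol}(K)^{-1/d}\le C\varphi(d,k)\,\mu_k(K).$$

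*Proof* Scale $K$ so that $(K-K)^\circ$ has volume one. Then $\mathrm{vol}(K)^{-1/d}\le Cd$ by (G1). It therefore suffices to prove that $\mu_k(K)\ge c/r_0$, where
$$r_0=\sqrt{\log(ed/k)/k}.$$
Let $S=T(K-K)$ be in the position of Proposition 3. Put $S_r=S\cap rB_2^d$ and $\Gamma=T^{-T}\mathbb{Z}^d$, so that $\det\Gamma=1$.

If the rows of $W$ are $j\le k$ independent vectors of $\Gamma$, then $WT$ is integral and $WS$ contains a translate of $WTK$. Thus $\mu_k(K)\ge\mathrm{vol}(WS)^{-1/j}$. We will find such a matrix with $\mathrm{vol}(WS)^{1/j}\le Cr_0$. Let $Y$ be a discrete Gaussian on $\Gamma$ with parameter $s=e^3$.

**Case 1. Some subspace $V$ with $\dim V<k$ has $\Pr(Y\in V)\ge1/(2k)$.** Then $\rho_s(\Gamma\cap V)\ge s^d/(2k)$. By (3), the discrete Gaussian on $\Gamma\cap V$ has second moment at most $ks^2/(2\pi)$. At least half of its mass therefore lies within distance $s\sqrt k$ of the origin. If $y$ is a shortest nonzero vector of $\Gamma$, a packing argument in $V$ gives
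$$\frac{s^d}{2k}\le\rho_s(\Gamma\cap V)\le2\Big(1+\frac{2s\sqrt k}{|y|}\Big)^k.$$
As $(4k)^{1/k}\le4$ and $s^{d/k}\ge8d^3$, it follows that $|y|\le2s\sqrt k/d^3$.

If $S$ contains a point of length $r$, then $cr\le w(S_r)\le C\sqrt{\log(e+dr^2)}$, so $r\le C\sqrt{\log(2d)}$. Consequently $W=y^T$ satisfies
$$\mathrm{vol}(WS)\le C\sqrt{k\log(2d)}/d^3\le C/\sqrt k\le Cr_0.$$

**Case 2. There is no such subspace.** Let the rows of $W$ be $k$ independent copies of $Y$. With probability at least $1/2$, the rank of $W$ is $k$. For fixed $g\in\mathbb{R}^k$, (3) shows that $W^Tg$ satisfies (G4) with $\sigma=C|g|$. Averaging over a standard Gaussian $g$,
$$\mathbb{E}\,w(WS_{r_0})\le C\sqrt k\,w(S_{r_0})\le C\sqrt{k\log(ed/k)}=Ckr_0.$$
By Markov's inequality and (G3), there is a matrix $W$ of rank $k$ with $\mathrm{vol}(WS_{r_0})^{1/k}\le Cr_0$.

It remains to pass from $S_{r_0}$ to $S$. Let $r=2^jr_0$. By (G3) and Proposition 3, $S_{2r}$ is covered by $N_j$ balls of radius $r$, where
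$$\log N_j\le\frac{C\log(e+4^{j+1}dr_0^2)}{4^jr_0^2}\le Ck(j+1)4^{-j}.$$
If $D$ is the intersection of $S_{2r}$ with one of these balls, then $(D-D)/2\subseteq S_r$. The Brunn–Minkowski inequality gives $\mathrm{vol}(WD)\le\mathrm{vol}(WS_r)$, and hence $\mathrm{vol}(WS_{2r})\le N_j\mathrm{vol}(WS_r)$. Since $S_r=S$ for large $r$ and $\prod_jN_j\le e^{Ck}$, we obtain $\mathrm{vol}(WS)^{1/k}\le Cr_0$. □

The upper bound in (1) follows by applying this proposition to every lattice projection.

**Theorem 1** *Let $K\subset\mathbb{R}^n$ be a convex body and let $1\le k\le n/\log(2n)$. Assuming* (SF),
$$\mu(K)\le C\varphi(n,k)\,\mu_k(K).$$
*Without* (SF), *the inequality holds with an additional factor $\log^3(2n)$.*

*Proof* Put $L=\log(2n)$. If $kL\le d\le n$, we apply Proposition 4 to the $d$-dimensional lattice projections of $K$ and obtain
$$R_d(K)\le Cd\sqrt{\log(en/k)/k}\;\mu_k(K).$$
If $d<kL$, we apply it with $k'=\max\{1,\lfloor d/L\rfloor\}$ in place of $k$. This number satisfies $k'\le k$ and $d/(2L)\le k'\le d/\log(2d)$. Therefore
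$$R_d(K)\le C\sqrt{dL\log(2eL)}\;\mu_k(K).$$
Both bounds grow geometrically over dyadic ranges of $d$. In the notation of Lemma 2,
$$\sum_jr_j\le C\Big(\varphi(n,k)+L\sqrt{k\log(2eL)}\Big)\mu_k(K)\le C\varphi(n,k)\mu_k(K),$$
where the last inequality uses $L\le n/k$. The two claims now follow from Lemma 2 and (2), respectively. □

## 5 Bodies that survive the lattice closure

Our examples are random linear images of the cross-polytope and of the ball. We first reduce the problem to an average of volumes of orthogonal projections, and then estimate this average.

### 5.1 Random lattices

Let $E$ be a uniformly random $d$-dimensional subspace of $\mathbb{R}^n$, and let $P_E$ be the orthogonal projection onto it. Define
$$\Phi_d(K)=\big(\mathbb{E}\,\mathrm{vol}(P_EK)^{-n}\big)^{-1/(nd)}.$$
Up to normalization, this is Lutwak's affine quermassintegral; see [10].

We use the following mean value formula; see Thunder [18]. Let $\Gamma\subset\mathbb{R}^n$ be a Haar-random lattice of determinant one, and let $1\le d<n$. The expected number of primitive rank-$d$ sublattices with determinant at most $H$ is $c_{n,d}H^n$, where
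$$c_{n,d}=\frac1n\binom nd\,\frac{\zeta(2)\cdots\zeta(d)}{\zeta(n-d+1)\cdots\zeta(n)}\prod_{i=1}^d\frac{\mathrm{vol}(B_2^{n-d+i})}{\mathrm{vol}(B_2^i)}.$$
For $j\le n$ we have $e^{-n}n^{j/2}\le j^{j/2}\le n^{j/2}$. Each ratio of volumes above is therefore at most $C^nn^{-(n-d)/2}$. The zeta factor is bounded, so
$$c_{n,d}^{1/(nd)}\le Cn^{-(n-d)/(2n)}.\tag{5}$$

**Lemma 5** *Every convex body $K_0\subset\mathbb{R}^n$ has a volume-preserving linear image $K$ with*
$$R_d(K)\le\frac{Cn^{-(n-d)/(2n)}}{\Phi_d(K_0)}\qquad\text{for all }1\le d<n.$$

*Proof* Write the random lattice as $\Gamma=A\mathbb{Z}^n$, and let $K=A^TK_0$. A lattice projection $U$ with $d$ rows determines the primitive sublattice $\Gamma'=AU^T\mathbb{Z}^d$, and
$$\mathrm{vol}(UK)=\det(\Gamma')\,\mathrm{vol}(P_{\mathrm{span}\,\Gamma'}K_0).$$
The law of $\Gamma$ is rotation invariant. Hence the expected number of sublattices for which this volume is at most $\theta^d$ equals
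$$c_{n,d}\,\mathbb{E}\big(\theta^d/\mathrm{vol}(P_EK_0)\big)^n=c_{n,d}\big(\theta/\Phi_d(K_0)\big)^{nd}.$$
By (5), this is at most $4^{-nd}$ when $\theta=cn^{(n-d)/(2n)}\Phi_d(K_0)$. The sum over $d$ is less than one, so some $\Gamma$ has no such sublattice of any rank. □

### 5.2 Projections of the cross-polytope

Because of the exponent $-n$ in $\Phi_d$, we must control projections that occur with probability as small as $e^{-Cnd}$, and rarer ones too. We build a projection one vertex at a time. The next lemma says that few points can be added to a polytope without a noticeable increase in volume.

We need two facts about a point $X$ that is uniform in a symmetric body $J\subset\mathbb{R}^d$. First, there is an absolute constant $\beta\ge1$ such that $\|\xi^TX\|_{L_{2p}}\le\beta\|\xi^TX\|_{L_p}$ for all $\xi$ and all $p\ge1$ (Borell; see [2]). Second, for $1\le p\le d$, the body $Z_p(J)$ with support function $\xi\mapsto\|\xi^TX\|_{L_p}$ satisfies
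$$\mathrm{vol}(Z_p(J))^{1/d}\ge c\sqrt{p/d}\;\mathrm{vol}(J)^{1/d}.\tag{6}$$
This is the $L_p$ centroid inequality of Lutwak, Yang and Zhang [15], with the extremal case of the ball evaluated.

**Lemma 6** *Let $Q\subset\mathbb{R}^d$ be a full-dimensional symmetric polytope. Let $1\le p\le d$ and $\delta=(2\beta)^{-2p}$. The set of points $x$ with*
$$\mathrm{vol}(\mathrm{conv}(Q\cup\{\pm x\}))\le(1+\delta)\mathrm{vol}(Q)$$
*has volume at most $(C\sqrt{d/p})^d\,\mathrm{vol}(Q)$.*

*Proof* Let $\xi_i^Tx\le1$ be the facet inequalities of $Q$. Let $q_i$ be the fraction of the volume of $Q$ in the cone from $0$ over facet $i$. Adding the single point $x$ multiplies the volume by $1+\sum_iq_i(\xi_i^Tx-1)_+$. By symmetry, the set in the statement lies in the symmetric body
$$J=\Big\{x:\sum_iq_i(|\xi_i^Tx|-1)_+\le2\delta\Big\}.$$
Let $X$ be uniform in $J$, and let $h$ be the support function of $Z_p(J)$. The Paley–Zygmund inequality gives
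$$\Pr\big(|\xi^TX|\ge h(\xi)/2\big)\ge(1-2^{-p})^2\beta^{-2p}\ge\delta.$$
Thus $\mathbb{E}(|\xi_i^TX|-1)_+\ge\delta(h(\xi_i)/2-1)$, and the definition of $J$ implies that $\sum_iq_ih(\xi_i)\le6$.

This sum is the mixed volume $V(Q,\dots,Q,Z_p(J))$ divided by $\mathrm{vol}(Q)$. Minkowski's first inequality therefore gives $\mathrm{vol}(Z_p(J))\le6^d\mathrm{vol}(Q)$. Now apply (6). □

**Proposition 7** *Let $1\le d<n$ and $p_d=\min\{d,\log(en/d)\}$. Then $\Phi_d(B_1^n)\ge c\sqrt{p_d/(nd)}$.*

*Proof* Since $B_1^n\supseteq n^{-1/2}B_2^n$, every projection satisfies
$$\mathrm{vol}(P_EB_1^n)^{1/d}\ge c/\sqrt{nd}.\tag{7}$$
We may therefore assume that $n/d$ exceeds a large constant. Set
$$p=\min\Big\{d,\frac{\log(n/d)}{8\log(2\beta)}\Big\},\qquad\delta=(2\beta)^{-2p},\qquad m=3n(d/n)^{3/4}\log(en/d).$$
Then $p\ge\max\{1,cp_d\}$, $\delta\ge(d/n)^{1/4}$ and $m\le n$.

Let $G$ be a standard Gaussian $d\times n$ matrix, and let $Q=GB_1^n$. Start with the cross-polytope spanned by $d$ columns of largest absolute determinant. Add the remaining columns and their negatives in index order. Call a column *slow* if it multiplies the volume by at most $1+\delta$.

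By Carathéodory's theorem, $Q$ is the union of the cross-polytopes spanned by $d$ columns. The total growth factor is thus at most $\binom nd$. Hence all but at most
$$d+\frac{d\log(en/d)}{\log(1+\delta)}\le m$$
columns are slow.

There are at most $4^n$ choices for the set of initial columns and the set of slow columns. Fix one choice, and expose the columns in the resulting order. If $\mathrm{vol}(Q)\le v$, then every intermediate polytope has volume at most $v$. By Lemma 6, each slow column must then lie in a set that is determined by the earlier columns and has volume at most $(C\sqrt{d/p})^dv$. The Gaussian density is at most one, so
$$\Pr(\mathrm{vol}(Q)\le v)\le4^n\big((C\sqrt{d/p})^dv\big)^{n-m}.\tag{8}$$

The row space $E$ of $G$ is uniform and independent of $GG^T$, and
$$\mathrm{vol}(Q)=\det(GG^T)^{1/2}\,\mathrm{vol}(P_EB_1^n).$$
With probability at least $1/2$, we have $\det(GG^T)^{1/d}\le\mathrm{tr}(GG^T)/d\le2n$. Define $\varepsilon(E)$ by $\mathrm{vol}(P_EB_1^n)^{1/d}=\varepsilon(E)\sqrt{p/(nd)}$. Then (8) yields
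$$\Pr(\varepsilon(E)\le u)\le2\cdot4^n(Cu)^{d(n-m)}\qquad\text{for all }u>0.$$
By (7), $\varepsilon(E)\ge\varepsilon_0:=c/\sqrt p$, where we may take $c\le1$. Summing over dyadic ranges,
$$\mathbb{E}\,\varepsilon(E)^{-nd}\le1+\sum_{j\ge0:\,2^{-j}\ge\varepsilon_0}2^{(j+1)nd}\Pr(\varepsilon(E)\le2^{-j})\le C^{nd}\varepsilon_0^{-dm}.$$
Finally, $p\le\log(en/d)$ and the definition of $m$ give $m\log(1/\varepsilon_0)\le Cn$. The expectation is therefore at most $C^{nd}$, which proves the claim. □

### 5.3 The lower bound

**Theorem 2** *Let $1\le k<n$. Assuming* (SF), *there are a rational symmetric polytope $K\subset\mathbb{R}^n$ with $2n$ vertices and an ellipsoid $K'\subset\mathbb{R}^n$ such that*
$$\frac{\mu(K)}{\mu_k(K)}\ge\frac{c\,n^{1-k/(2n)}}{\log(2k)+\sqrt{k/\log(en/k)}},\qquad\frac{\mu(K')}{\mu_k(K')}\ge\frac{c\,n^{1-k/(2n)}}{\sqrt k}.$$
*Without* (SF), *both bounds hold after division by $\log^3(2k)$.*

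*Proof* Apply Lemma 5 to $nB_1^n$ and to $\sqrt nB_2^n$, obtaining $K$ and $K'$. Both bodies have volume at most $C^n$, so their covering radii are at least $c$. By Proposition 7 and the volume of the ball, for $d\le k$,
$$R_d(K)\le Cn^{k/(2n)-1}\Big(1+\sqrt{d/\log(en/k)}\Big),\qquad R_d(K')\le Cn^{k/(2n)-1}\sqrt d.$$
These bounds pass to every lattice projection of dimension at most $k$. Applying Lemma 2 to each such projection gives
$$\mu_k(K)\le Cn^{k/(2n)-1}\Big(\log(2k)+\sqrt{k/\log(en/k)}\Big),\qquad\mu_k(K')\le Cn^{k/(2n)-1}\sqrt k.$$
Using (2) instead costs at most a factor $C\log^3(2k)$. Finally, replace $K$ by a rational cross-polytope lying between $K/2$ and $2K$. □

We can now state the main result in terms of closures.

**Corollary 8** *Assume* (SF), *and let $\log^2(2n)\le k\le n/\log(2n)$. Then $F(n,k)=\Theta(\varphi(n,k))$. Moreover:*

*(a) If a convex body $K$ contains no integer point, then some translate of $K/(C\varphi(n,k))$ is disjoint from a member of $\mathcal{M}^k$. In particular, its $k$-dimensional lattice closure is empty.*

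*(b) There is a rational polytope $P$ without integer points such that every translate of $P/(c\varphi(n,k))$ has a nonempty $k$-dimensional lattice closure.*

*Proof* In this range, $n^{-k/(2n)}\ge c$ and $\log(2k)\le C\sqrt{k/\log(en/k)}$. Theorems 1 and 2 therefore give the order of $F(n,k)$. In (a) we have $\mu(K)>1$, so $\mu_k(K)>1/(C\varphi(n,k))$, which is the claim.

For (b), take $K$ from Theorem 2 and a rational $r$ with $\mu(K)/2\le r<\mu(K)$. The complement of $rK+\mathbb{Z}^n$ is open and nonempty, so it contains a rational point $b$. Then $P=b+rK$ has no integer point. For small enough $c$ we have $r/(c\varphi(n,k))\ge2\mu_k(K)$, and Lemma 1 applies. □

## 6 Lattice closures in norm minimization

Corollary 8(a) chooses the translate. For symmetric bodies we can prescribe it, at the cost of at most a logarithmic factor. We use the theorem of Figiel, Tomczak-Jaegermann and Pisier that every symmetric body in $\mathbb{R}^n$ has a linear image $K$ with $w(K)w(K^\circ)\le Cn\log(2n)$; see [2]. For a ball this product is at most $n$. The next theorem does not use (SF).

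**Theorem 3** *Let $K\subset\mathbb{R}^n$ be a symmetric body, let $1\le k\le n$, and suppose that $(b+K)\cap\mathbb{Z}^n=\emptyset$. Put $R=Cn\log(2n)/\sqrt k$, or $R=Cn/\sqrt k$ if $K$ is an ellipsoid. Then $b+K/R$ is disjoint from some $M\in\mathcal{M}^k$.*

*Proof* Apply a linear map, taking $\mathbb{Z}^n$ to a lattice $\Lambda$, so that $K$ is in the position above and $w(K^\circ)$ is a small absolute constant. By choosing the constant in $R$ large, we can make $w(K)/(R\sqrt k)$ smaller than any given absolute constant, and also ensure $R\ge2$.

Let $Y$ be a discrete Gaussian with parameter one on the dual lattice $\Lambda^*$. Poisson summation gives
$$f(x):=\mathbb{E}\cos(2\pi Y^Tx)=\rho_1(\Lambda-x)/\rho_1(\Lambda).$$
We claim that $f<1/2$ on $D=b+K/R$. If $x\in D$, every point of $\Lambda-x$ has $K$-norm greater than $1/2$. If also $f(x)\ge1/2$, then (3) and (G4) show that the discrete Gaussian on $\Lambda-x$ has expected $K$-norm at most $Cw(K^\circ)<1/2$. This is a contradiction.

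Take independent copies $Y_1,\dots,Y_k$ of $Y$, and independent random signs $\epsilon_i$. The symmetrization and contraction inequalities [14] give
$$\mathbb{E}\max_{x\in D}\frac1k\sum_{i=1}^k\cos(2\pi Y_i^Tx)\le\frac12+\frac{4\pi}{kR}\,\mathbb{E}\,h_K\Big(\sum_i\epsilon_iY_i\Big)\le\frac12+\frac{Cw(K)}{R\sqrt k}<1,$$
where the second inequality uses (3) and (G4). Hence, for some choice of the $Y_i$, no point of $D$ makes all the numbers $Y_i^Tx$ integral. The nonzero $Y_i$ define the required mixed-lattice. □

Now consider the mixed-integer set with continuous relaxation
$$P=\{(x,z)\in\mathbb{R}^n\times\mathbb{R}:z\ge\|x-b\|_K\},$$
where $K$ is symmetric and $x$ is restricted to be integral. Let $z^*$ be the minimum of $z$ over this set. Let $z_k$ be the infimum of $z$ over the closure of $P$ with respect to the mixed-lattices $M\times\mathbb{R}$, $M\in\mathcal{M}^k$.

**Corollary 9** *For all $1\le k\le n$ we have $z^*\le Cn\log(2n)\,z_k/\sqrt k$. If $K$ is an ellipsoid, then $z^*\le Cn\,z_k/\sqrt k$. Assuming* (SF), *the second bound is optimal up to a constant for $1\le k\le n/\log(2n)$.*

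*Proof* For $0<r<z^*$, apply Theorem 3 to $rK$. It shows that $z\ge r/R$ is a $k$-dimensional lattice cut, so $z_k\ge z^*/R$.

For optimality, let $K$ be the ellipsoid from Theorem 2, and choose $b$ with $z^*=\mu(K)$. By Lemma 1, the point $(b,2\mu_k(K))$ lies in the closure. Hence $z^*/z_k\ge\mu(K)/(2\mu_k(K))\ge cn/\sqrt k$. □

## 7 Concluding remarks

Dash, Günlük and Morán [11] showed that $n-1$ integral forms cannot replace $n$ integer variables. Theorem 2 gives a quantitative version. Under (SF), the ellipsoids in that theorem have ratio at least $cn^{(n-k)/(2n)}$. A constant-factor approximation in norm minimization therefore requires $k\ge n-O(n/\log n)$. Even without (SF), the gap is polynomial in $n$ when $k\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$. At the other end, (SF) gives $F(n,k)\ge cn/\log\log n$ for $k\le\log n$ and large $n$.

Some cases remain open. For $k<\log^2(2n)$, the lower bound of Theorem 2 differs from the better of Theorem 1 and the linear flatness bound by a factor $O(\log(2k))$. For $k$ proportional to $n$, we do not know the exponent of $n$ in $F(n,k)$. Already for ellipsoids, this question is closely related to the growth of Rankin's constants. Finally, we do not know whether the factor in Theorem 3 can be reduced to $O(\varphi(n,k))$ for all norms.
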